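# The Worst-Case Convergence Rate of the Inexact Projected Gradient Method for Sparsity-Constrained Quadratic Measurements Regression

Claude

*Autonomous unpublished manuscript*

In this paper, we bound from both sides the worst-case convergence rate of the inexact sparse projected gradient method of Fan, Wang and Yan. At sparsity level $s$, every bounded sequence of iterates converges at the rate $O(k^{-1/(3^s-1)})$. Conversely, for $s\ge5$, generic line search parameters and inexactness weights fixed in advance, we construct a noiseless, uniformly regular phase retrieval problem and a starting point from which the iterates approach a saddle point no faster than $k^{-14/(3^s-1)}$. Both results rest on new estimates for the Łojasiewicz gradient inequality. For every real polynomial of degree $d\ge2$ in $N$ variables, we prove this inequality with exponent $1-1/R$, where $R=(d-1)^N+1$ replaces the known value $d(3d-3)^{N-1}$. Moreover, for $d\ge4$ and $N\ge3$, we show that $R$ cannot be lowered to $(d-1)^N/10$.

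*Keywords*: Quadratic measurements regression; sparsity; uniform $s$-regularity; Łojasiewicz exponent; convergence rate; lower bound.

## 1. Introduction

Many inverse problems ask for a sparse vector that is observed only through quadratic functions. Fan *et al.* (2018) treated such problems by the quadratic measurements regression (QMR) model

$$y_i=x^TA_ix+b_i^Tx+\varepsilon_i,\quad i=1,\ldots,m\quad\text{s.t. }\|x\|_0\le s,\tag{1}$$

with known symmetric matrices $A_i$, known vectors $b_i\in\mathbb R^n$, noise $\varepsilon_i$ and $1\le s<n$. We recall two instances.

**Example 1 (Phase retrieval problem).** Here $A_i=a_ia_i^T$ and $b_i=0$, so that $y_i=\langle a_i,x\rangle^2+\varepsilon_i$.

**Example 2 (Localization problem).** Squared distances from $x$ to known sensors give, after subtracting constants, model (1) with $A_i=I$.

Fan *et al.* (2019) proposed the inexact sparse projected gradient (ISPG) method for the least squares problem

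$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^m(x^TA_ix+b_i^Tx-y_i)^2\quad\text{s.t. }\|x\|_0\le s.\tag{2}$$

Their analysis uses uniform regularity. The linear transform $\mathbf A(x)=(A_1x,\ldots,A_mx)^T$ is *uniformly $r$-regular* if $\mathbf A(x)v\ne0$ whenever $x$ and $v$ are nonzero and supported in a common set of $r$ indices. The affine version has rows $(A_ix+b_i)^T$ and also allows $x=0$. Their convergence theorem states that, under uniform $s$-regularity, accumulation points of ISPG are stationary in the sense of Beck and Eldar (2013). It gives no rate, and we ask how good a rate can be added to it.

The usual route to rates (Attouch and Bolte, 2009; Attouch *et al.*, 2013) is the Łojasiewicz gradient inequality

$$\|\nabla g(u)\|\ge c\,|g(u)-g(\bar u)|^{1-1/R}\quad\text{for all }u\text{ near }\bar u,\tag{3}$$

which leads to the rate $k^{-1/(R-2)}$ when $R>2$. Let $g$ be a real polynomial of degree $d$ in $N$ variables. Gwoździewicz (1999) obtained $R=(d-1)^N+1$ when $\bar u$ is an isolated zero of $g-g(\bar u)$. Without that assumption, the standard estimate is $R=d(3d-3)^{N-1}$, due to D'Acunto and Kurdyka (2005). It underlies the explicit rates of Li *et al.* (2015), and its quartic case $4\cdot9^{N-1}$ is still the general bound quoted by Chen *et al.* (2026). In the other direction, the chains of Kollár (1999) give sums of squares that require $R\ge2(d/2)^N$ for even $d$. For quartics, these results leave a gap between the orders $2^N$ and $9^N$.

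In this paper, we show that the correct order is $3^N$. More generally, (3) holds with $R=(d-1)^N+1$ at every point, and this value is optimal within a factor of about 10 for all $d\ge4$ and $N\ge3$. We then prove that bounded ISPG sequences converge at the rate $k^{-1/(3^s-1)}$. For $s\ge5$, generic parameters and prescribed inexactness weights, this exponent cannot be improved by more than a factor 14, even for noiseless, uniformly regular phase retrieval. The slow sequences start from specially chosen points and converge to a saddle point.

The upper estimate for (3) combines two known tools. One is the description of Łojasiewicz exponents by a normalized blow-up (Lejeune-Jalabert and Teissier, 2008). The other is a degree bound used for the effective Nullstellensatz by Ein and Lazarsfeld (1999); see also Hickel (2001). We have not found the resulting estimate in the literature. Our examples are modeled on the chain and loop polynomials of singularity theory (Kreuzer and Skarke, 1992), to which we attach one variable of very small weight.

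We use the following notation. The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $v_\Gamma$ is the subvector of $v$ indexed by $\Gamma$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $p\asymp q$ if $cq\le p\le Cq$.

Section 2 contains the two estimates for the gradient inequality. In Sec. 3, we derive the rate of ISPG and give a criterion for slow convergence. In Sec. 4, we construct the slow phase retrieval problems.

## 2. The Gradient Inequality

In this section, we first prove (3) for all polynomials and then show that the exponent obtained has the right order.

### 2.1. *Upper bound*

We prove the inequality at complex points and then restrict it to real ones. The following lemma is a case of the degree bound of Ein and Lazarsfeld (1999). We recall its short proof.

**Lemma 1.** *Let $\mathcal J$ be the ideal sheaf on the complex projective space $\mathbb P^N$ generated by $N$ forms of degree $D\ge1$, not all zero. Let $\pi:X\to\mathbb P^N$ be the normalization of the blow-up of $\mathcal J$. Write $\mathcal J\mathcal O_X=\mathcal O_X(-F)$ and $F=\sum_i r_iE_i$, where the $E_i$ are distinct prime divisors and $r_i\ge1$. Then $\sum_i r_i\le D^N$.*

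**Proof.** The blow-up is the closure of the graph of the rational map defined by the forms. Hence there is a finite map $X\to\mathbb P^N\times\mathbb P^{N-1}$. Let $H$ and $M$ be the pull-backs of $\mathcal O(D)$ and $\mathcal O(1)$ from the two factors. Both are generated by global sections, $H+M$ is ample, and $H-M$ is the class of $F$. Therefore,

$$D^N=H^N\ge H^N-M^N=\sum_i r_i\sum_{j=0}^{N-1}\big(E_i\cdot H^j\cdot M^{N-1-j}\big).$$

The intersection numbers are nonnegative integers. For each $i$, at least one of them is positive, because $E_i\cdot(H+M)^{N-1}>0$. □

**Theorem 1.** *Let $g$ be a real polynomial of degree at most $d$ in $N$ variables, where $d\ge2$. Then (3) holds at every $\bar u\in\mathbb R^N$ with $R=(d-1)^N+1$.*

**Proof.** We may assume that $g$ is nonconstant and $g(\bar u)=0$. Put $\kappa=(d-1)^N$. Homogenize the partial derivatives of $g$ to degree $d-1$ and apply Lemma 1. Then $r_i\le\kappa$ for all $i$.

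Let $Z_i=\pi(E_i)\cap\mathbb C^N$, and consider an index $i$ with $\bar u\in Z_i$. The variety $Z_i$ is irreducible and $\nabla g$ vanishes on it. Hence $g$ is constant on $Z_i$, with value zero. Thus $g\circ\pi$ vanishes along $E_i$ to some finite order $o_i\ge1$.

Since $X$ is normal, near a general point of $E_i$ there are holomorphic coordinates in which $E_i=\{w=0\}$ and $g\circ\pi$ is $w^{o_i}$ times a unit. In the identity

$$\frac{\partial(g\circ\pi)}{\partial w}=\sum_{j=1}^N\big((\partial_jg)\circ\pi\big)\frac{\partial\pi_j}{\partial w},$$

the left side has order exactly $o_i-1$ along $E_i$, and the right side has order at least $r_i$. So $o_i\ge r_i+1$, which together with $r_i\le\kappa$ gives

$$\kappa\,o_i\ge(\kappa+1)\,r_i.\tag{4}$$

Let $U\subseteq\mathbb C^N$ be the complement of those $Z_i$ that do not contain $\bar u$. It is an open neighborhood of $\bar u$, and (4) holds for every $E_i$ that meets $\pi^{-1}(U)$. Near each point of $\pi^{-1}(U)$, the ideal $\mathcal J\mathcal O_X$ is generated by one of the functions $(\partial_jg)\circ\pi$. By (4), the quotient

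$$(g\circ\pi)^{\kappa}\big/\big((\partial_jg)\circ\pi\big)^{\kappa+1}$$

has no pole along any divisor there. By normality, it is regular and hence locally bounded.

The map $\pi$ is proper and surjective. It follows that $|g|^\kappa\le C\|\nabla g\|^{\kappa+1}$ on a compact neighborhood of $\bar u$ in $\mathbb C^N$. Restricting to real points gives (3) with $R=\kappa+1$. □

**Remark 1.** If $g(\bar u)=0$, then (3) implies $|g(u)|\ge c\,\mathrm{dist}(u,g^{-1}(0))^R$ near $\bar u$ (Kurdyka and Spodzieja, 2014). Hence this error bound also holds with $R=(d-1)^N+1$.

### 2.2. *Sharpness*

Let $d\ge4$ and $N\ge3$. Put

$$p=N-1,\qquad D=d-1,\qquad\sigma=(-D)^{p-1},\qquad\varsigma=\operatorname{sign}\sigma,\qquad K_j=d+j(\sigma-2).$$

Let $a$ and $b$ be the integers $\lfloor d/2\rfloor-1$ and $\lfloor d/2\rfloor$, ordered so that $b-a=\varsigma$. For $(t,z)\in\mathbb R\times\mathbb R^p$, define the polynomial of degree $d$

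$$g(t,z)=\varsigma K_a\,t^bz_1^{d-2b}z_p^b-\varsigma K_b\,z_1^{d-2a}z_p^a-d\sum_{i=1}^{p-1}(-D)^{p-1-i}z_i^Dz_{i+1},\tag{5}$$

and the numbers

$$R=\varsigma bK_a=abD^{p-1}+\varsigma b(d-2a),\qquad\mu_i=\frac{R+\varsigma ab(-D)^{i-1}}{d},\quad i=1,\ldots,p.\tag{6}$$

**Lemma 2.** *The polynomial (5) has the following properties.*

(i) *The $\mu_i$ are positive integers, and $g(\lambda t,\lambda^{\mu_1}z_1,\ldots,\lambda^{\mu_p}z_p)=\lambda^Rg(t,z)$.*

(ii) *At $(t,z)=(1,\mathbf 1)$, we have $g=1$, $\partial_tg=R$ and $\nabla_zg=0$.*

(iii) *The matrix $\nabla_z^2g(1,\mathbf 1)$ is nonsingular.*

**Proof.** (i) Since $-D\equiv1\pmod d$, we have $R\equiv-\varsigma ab\pmod d$, so the $\mu_i$ are integers. Note that $\varsigma b(d-2a)\ge-b$ and $\varsigma(-D)^{i-1}\ge-D^{p-2}$ for $i\le p$. Therefore,

$$d\mu_i\ge abD^{p-2}(D-1)-b>0.\tag{7}$$

From (6), we obtain

$$D\mu_i+\mu_{i+1}=R,\qquad d\mu_1=R+\varsigma ab,\qquad\mu_p-2\mu_1=-\varsigma b.$$

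Give $t$ weight one and $z_i$ weight $\mu_i$. Then $z_1^{d-2j}z_p^j$ has weight $R+\varsigma b(a-j)$, which is $R$ for $j=a$ and $R-b$ for $j=b$. Thus every monomial in (5) has weight $R$.

(ii) Clearly $\partial_tg=\varsigma bK_a=R$ at $(1,\mathbf 1)$. For $1<i<p$, the two terms of $\partial_{z_i}g$ cancel. Using $bK_a-aK_b=\varsigma d$ and $K_a-K_b=-\varsigma(\sigma-2)$, we get

$$\partial_{z_p}g=\varsigma(bK_a-aK_b)-d=0,$$

$$\partial_{z_1}g=\varsigma d(K_a-K_b)-2\varsigma(bK_a-aK_b)+d\sigma=0.$$

Differentiating the identity in (i) at $\lambda=1$ now gives $g(1,\mathbf 1)=1$.

(iii) Write $g(1,z)=\sum_{j=0}^pc_jz^{\alpha_j}$ with exponent vectors $\alpha_j\in\mathbb R^p$. All $c_j$ are nonzero, since $|j\sigma|\ge D>d-2j\ge0$ for $j\in\{a,b\}$. By (ii),

$$\sum_jc_j=1,\qquad\sum_jc_j\alpha_j=0,\qquad\nabla_z^2g(1,\mathbf 1)=\sum_jc_j\alpha_j\alpha_j^T.$$

A vector $v$ orthogonal to all $\alpha_j$ satisfies $v_{i+1}=-Dv_i$, and $dv_1+j(v_p-2v_1)=0$ for both $j=a$ and $j=b$. This forces $v=0$. Hence the $p+1$ vectors $\alpha_j$ span $\mathbb R^p$, and every linear relation among them is a multiple of $(c_j)$.

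Now let $\sum_jc_j\langle\alpha_j,v\rangle\alpha_j=0$. Then $\langle\alpha_j,v\rangle$ has the same value for all $j$. This value equals $\sum_jc_j\langle\alpha_j,v\rangle=0$, and so $v=0$. □

**Theorem 2.** *Let $d\ge4$ and $N\ge3$. The integer $R$ in (6) exceeds $(d-1)^N/10$. For the polynomial (5), inequality (3) fails at the origin if $R$ is replaced by any $R'\in(1,R)$.*

**Proof.** By Lemma 2, on the arc $(t,t^{\mu_1},\ldots,t^{\mu_p})$ with $t\downarrow0$, we have

$$g=t^R,\qquad\nabla g=(Rt^{R-1},0,\ldots,0)^T.$$

This proves the second statement. For the first, note that $ab\ge D^2/8$. We have $R\ge abD^{p-1}$ unless $d$ is odd and $\varsigma=-1$. In that case $a\ge2$ and $D\ge4$, so $R=abD^{p-1}-b\ge\frac78abD^{p-1}$. In all cases, $R\ge\frac7{64}D^N>D^N/10$. □

## 3. Optimization Algorithm

In this section, we study the speed of ISPG. Let $S=\{x\in\mathbb R^n:\|x\|_0\le s\}$. The projection $P_S$ keeps $s$ entries of largest modulus, with ties broken arbitrarily. We state the method of Fan *et al.* (2019) with a feasible starting point and without its stopping test.

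**Algorithm (ISPG):**

**Step 0.** Fix $\gamma,\alpha\in(0,1)$, $\beta\in[0,1)$ and $\delta>2\beta$. Take $x^{-1}=x^0\in S$ and $k=0$.

**Step 1.** (a) Pick an inexactness weight $\beta_k\in[0,\beta]$ and put $e^k=\beta_k(x^k-x^{k-1})$.

(b) Put $x^{k+1}=P_S\big(x^k-\tau_k(\nabla f(x^k)+e^k)\big)$, where $\tau_k$ is the first of $\gamma,\gamma\alpha,\gamma\alpha^2,\ldots$ for which

$$f(x^k)-f(x^{k+1})\ge\frac\delta2\|x^{k+1}-x^k\|^2+\langle x^{k+1}-x^k,e^k\rangle.\tag{8}$$

**Step 2.** Increase $k$ by one and return to Step 1.

### 3.1. *Rate of convergence*

We combine Theorem 1 with the argument of Attouch and Bolte (2009), using a merit function of the kind employed by Ochs *et al.* (2014). Put

$$d_k=\|x^{k+1}-x^k\|,\qquad V_k=f(x^k)+\frac\delta4d_{k-1}^2.$$

The next lemma is a variant of Lemmas 2 and 3 in Fan *et al.* (2019).

**Lemma 3.** *The line search terminates at every step, and*

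$$V_k-V_{k+1}\ge\frac{\delta-2\beta}{4}\,(d_k^2+d_{k-1}^2).\tag{9}$$

*If $\{x^k\}$ is bounded, then $\inf_k\tau_k>0$.*

**Proof.** Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing $x^k$ and all trial points of step $k$. Let $x^k+\Delta$ be the trial point for the step size $\tau$. Since $x^k\in S$, the definition of the projection gives $\langle\nabla f(x^k)+e^k,\Delta\rangle\le-\|\Delta\|^2/(2\tau)$. Hence

$$f(x^k)-f(x^k+\Delta)\ge\langle\Delta,e^k\rangle+\tfrac12(\tau^{-1}-L)\|\Delta\|^2,$$

and (8) holds once $\tau\le1/(L+\delta)$. For a bounded sequence, one constant $L$ serves all $k$. Finally, (9) follows from (8) and $|\langle x^{k+1}-x^k,e^k\rangle|\le\frac\beta2(d_k^2+d_{k-1}^2)$. □

**Theorem 3.** *For any $A_i$, $b_i$ and $y_i$, every bounded sequence generated by ISPG converges to a point $\bar x\in S$, and*

$$\|x^k-\bar x\|=O\big(k^{-1/(3^s-1)}\big),\qquad|f(x^k)-f(\bar x)|=O\big(k^{-1-2/(3^s-1)}\big).$$

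*The implied constants may depend on the problem and on the sequence.*

**Proof.** Put $R=3^s+1$ and $\theta=1-1/R$. By (9), $V_k$ decreases to a limit $\bar f$, $d_k\to0$ and $f(x^k)\to\bar f$. Let $W_k=V_k-\bar f$. If some $W_k$ is zero, then (9) shows that the sequence is eventually constant. So we assume that all $W_k$ are positive.

Let $\Gamma_k$ be the index set kept by the projection at step $k$. The update formula, restricted to $\Gamma_k$, and Lemma 3 give

$$\|\nabla f(x^{k+1})_{\Gamma_k}\|\le C(d_k+d_{k-1}).$$

On each coordinate subspace of dimension $s$, the function $f$ is a polynomial of degree at most four in $s$ variables. Intersect its level set $\{f=\bar f\}$ with a closed ball containing the iterates, and cover this compact set by finitely many neighborhoods from Theorem 1. There are finitely many such subspaces. So, for all large $k$,

$$|f(x^{k+1})-\bar f|^\theta\le C\|\nabla f(x^{k+1})_{\Gamma_k}\|.$$

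Since $2\theta>1$, it follows that $W_{k+1}^\theta\le C(d_k+d_{k-1})$. Together with (9), this yields

$$W_{k+1}^{2\theta}\le C(W_k-W_{k+1}).$$

If $W_{k+1}\ge W_k/2$, then

$$W_{k+1}^{1-2\theta}-W_k^{1-2\theta}\ge(2\theta-1)W_k^{-2\theta}(W_k-W_{k+1})\ge c.$$

Otherwise the same difference is at least $(2^{2\theta-1}-1)W_0^{1-2\theta}$. Summing, we obtain $W_k=O(k^{-R/(R-2)})$.

By Cauchy's inequality and (9),

$$\sum_{j=k}^{2k-1}d_j\le C\sqrt{kW_k}=O\big(k^{-1/(R-2)}\big).$$

Adding these bounds for $k,2k,4k,\ldots$ proves convergence and the first estimate. The second follows from $|f(x^k)-\bar f|\le W_k+\frac\delta4d_{k-1}^2\le CW_k$. □

**Corollary 1.** *Suppose that all $b_i$ are zero and $\mathbf A(\cdot)$ is uniformly $s$-regular, or that $A_i=I$ for all $i$. Then the conclusion of Theorem 3 holds for every sequence generated by ISPG.*

**Proof.** In both cases $\mathbf A(x)x\ne0$ for nonzero $x\in S$. By compactness, $\sum_i(x^TA_ix)^2\ge c\|x\|^4$ on $S$, so $f$ is coercive on $S$. Since $f(x^k)\le V_k\le f(x^0)$, the sequence is bounded. □

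**Remark 2.** We keep boundedness as a hypothesis in Theorem 3 because affine uniform regularity does not imply coercivity, contrary to Lemma 1 of Fan *et al.* (2019). For instance, the map $u\mapsto(u_1,\,u_1u_2,\,u_2-u_1u_3,\,u_3-u_2^2)$ has a Jacobian of rank three everywhere, but it sends $(1/t,t,t^2)$ to $(1/t,1,0,0)$.

### 3.2. *Slow convergence*

Theorem 2 does not by itself give a slow sequence, since the iterates may leave the arc on which the gradient is small. We now show that some sequence follows such an arc forever.

**Definition 1.** Let $h$ be real analytic near $\bar u\in\mathbb R^s$, and let $R\ge4$ be an integer. A *slow arc of order $R$* is an analytic unit-speed curve $\phi$ with $\phi(0)=\bar u$ such that, as $t\downarrow0$,

(a) $\nabla h(\phi(t))=\psi(t)\phi'(t)+O(t^{2R})$, where $\psi$ is analytic and $\psi(t)\asymp t^{R-1}$;

(b) at least $s-1$ singular values of $\nabla^2h(\phi(t))$ are at least $c\,t^{R-4}$.

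**Lemma 4.** *Suppose that, in analytic coordinates $(t,z)\in\mathbb R\times\mathbb R^{s-1}$ centered at $\bar u$, the function $h$ is a weighted homogeneous polynomial $\hat g$ of weighted degree $R\ge4$. Let $t$ have weight one and let the $z_i$ have integer weights $\mu_i\ge2$. If $q=\hat g(1,\cdot)$ has a nondegenerate critical point $z^*$ with $q(z^*)>0$, then $h$ has a slow arc of order $R$.*

**Proof.** Let $\Psi$ be the coordinate map, so that $h\circ\Psi=\hat g$. We seek $\phi(t)=\Psi(t,z(t))$ with $z_i(t)=t^{\mu_i}v_i(t)$ and $v(0)=z^*$. Along such a curve,

$$\partial_{z_i}\hat g=t^{R-\mu_i}\partial_iq(v),\qquad\partial_t\hat g=t^{R-1}q_0(v),$$

where $q_0=\partial_t\hat g(1,\cdot)$. Euler's identity gives $q_0(z^*)=Rq(z^*)>0$. Also $\mu_i\le R$, since every $z_i$ occurs in $\hat g$.

Put $(\omega_0,\ldots,\omega_{s-1})^T=(D\Psi)^T\phi'$. These are analytic functions of $(t,v,tv')$, and $\omega_0>0$ at $t=0$ because $z'(0)=0$. Since $\nabla\hat g=(D\Psi)^T\nabla h$, the gradient of $h$ is parallel to $\phi'$ when

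$$\partial_iq(v)=t^{\mu_i-1}q_0(v)\,\omega_i/\omega_0,\qquad i=1,\ldots,s-1.\tag{10}$$

Expand $v=z^*+\sum_{l\ge1}v^{(l)}t^l$. The coefficient of $t^l$ on the left of (10) is $\nabla^2q(z^*)v^{(l)}$ plus terms in earlier coefficients. On the right only earlier coefficients occur, because $\mu_i\ge2$. We can therefore solve recursively and obtain a polynomial $v$ that satisfies (10) up to $O(t^{2R})$. This gives (a) with $\psi=t^{R-1}q_0(v)/\omega_0$.

Let $\Lambda=\mathrm{diag}(t^{\mu_i})$. Along the curve, $\nabla_z^2\hat g=t^R\Lambda^{-1}\nabla^2q(v)\Lambda^{-1}$, whose inverse has norm $O(t^{4-R})$. Hence $s-1$ singular values of $\nabla^2\hat g$ are at least $c\,t^{R-4}$. By the chain rule and (a),

$$(D\Psi)^T(\nabla^2h)\,D\Psi=\nabla^2\hat g+O(t^{R-1}),$$

which gives (b). Reparametrizing by arc length preserves both properties. □

The next proof uses Rellich's theorem: a real symmetric matrix depending analytically on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal eigenbasis (Kato, 1976, Chap. II, Sec. 6). The starting point is found by a discrete form of the retraction method of Ważewski (1947).

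**Lemma 5.** *Let $h$ have a slow arc of order $R$ at $\bar u$, and let $\beta\in[0,1)$. There is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, every sequence $\{\nu_k\}\subset[0,\beta]$ and every neighborhood of $\bar u$, the recursion*

$$u^{k+1}=u^k-\eta\nabla h(u^k)-\nu_k(u^k-u^{k-1}),\qquad u^{-1}=u^0,\tag{11}$$

*has a solution in that neighborhood with*

$$\|u^k-\bar u\|\asymp k^{-1/(R-2)},\qquad h(u^k)-h(\bar u)\asymp k^{-R/(R-2)}.$$

**Proof.** (i) *Coordinates.* The remainder in (a) is analytic, so differentiation gives $\nabla^2h(\phi)\phi'=O(t^{R-2})$. Apply Rellich's theorem to the Hessian form restricted to $\phi'(t)^\perp$. We get an analytic orthonormal frame $\phi',n_1,\ldots,n_{s-1}$ in which

$$\nabla^2h(\phi(t))=\mathrm{diag}\big(0,\lambda_1(t),\ldots,\lambda_{s-1}(t)\big)+O(t^{R-2}),$$

with analytic $\lambda_i$. By (b), there is a constant $L$ such that, for small $t>0$,

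$$c\,t^{R-4}\le|\lambda_i(t)|\le L.\tag{12}$$

In particular, each $\lambda_i$ has constant sign there. Put $\epsilon=(1-\beta)/2$ and $\eta_0=(1-\beta)^2/(16L)$, and fix $\eta\le\eta_0$.

The relation $u=\phi(t)+\sum_iw_in_i(t)$ defines an analytic chart $\Phi(u)=(t,w)$ near $\bar u$. Put $\xi_i=w_i/t^R$ and consider the tube

$$\mathcal T=\{u:0<t\le t_*,\ |\xi_i|\le1\text{ for all }i\}.$$

Below, $t_*$ is sufficiently small, and $o(1)$ refers to $t_*\to0$, uniformly in the iteration index. In $\mathcal T$, Taylor's formula gives

$$\nabla h(u)=\psi(t)\phi'(t)+\sum_i\lambda_i(t)w_in_i(t)+O(t^{2R-2}).$$

Thus $\|\nabla h(u)\|\le C_1t^{R-1}$ for a fixed $C_1$. The rows of $D\Phi(u)$ differ from the frame vectors by $O(t^R)$, so

$$D\Phi(u)\nabla h(u)=\big(\psi(t),\lambda_1(t)w_1,\ldots,\lambda_{s-1}(t)w_{s-1}\big)^T+O(t^{2R-2}).\tag{13}$$

(ii) *Estimates inside the tube.* Let $t_k,w^k,\xi^k$ be the coordinates of $u^k$. Define $\chi_0=1$ and $\chi_k=1-\nu_k\chi_{k-1}$, so that $2\epsilon\le\chi_k\le1$. We claim that if $u^0,\ldots,u^k\in\mathcal T$, then

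$$\|u^{k+1}-u^k\|\le(\eta C_1/\epsilon)\,t_k^{R-1},\tag{14}$$

$$|t_{k+1}-t_k+\eta\chi_k\psi(t_k)|\le\epsilon\eta\,\psi(t_k),\tag{15}$$

$$|\xi_i^{k+1}-\xi_i^k+\eta\chi_k\lambda_i(t_k)\xi_i^k|\le\epsilon\eta\,|\lambda_i(t_k)|.\tag{16}$$

Note that (16) implies

$$|\xi_i^{k+1}-\xi_i^k|\le2\eta L\le(1-\beta)^2/8.\tag{17}$$

We argue by induction. For $k=0$, the terms containing $\nu_k$ below are absent. The induction hypothesis gives $t_{k-1}/t_k=1+O(t_k^{R-2})$. Then (14) follows from (11), since $\epsilon+\beta<1$. Hence also $t_{k+1}/t_k=1+O(t_k^{R-2})$.

Expand $\Phi(u^{k\pm1})$ about $u^k$. By (14), the quadratic remainders are $O(t_k^{2R-2})$. So (11) and (13) give

$$t_{k+1}-t_k=-\eta\psi(t_k)-\nu_k(t_k-t_{k-1})+O(t_k^{2R-2}),$$

$$w_i^{k+1}-w_i^k=-\eta\lambda_i(t_k)w_i^k-\nu_k(w_i^k-w_i^{k-1})+O(t_k^{2R-2}).$$

In particular, $w^{k+1}=O(t_k^R)$. Dividing the second relation by $t_k^R$, we obtain

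$$\xi_i^{k+1}-\xi_i^k=-\eta\lambda_i(t_k)\xi_i^k-\nu_k(\xi_i^k-\xi_i^{k-1})+O(t_k^{R-2}).$$

Let $\varrho_k$ be the expression inside the modulus on the left of (16). By the definition of $\chi_k$,

$$\varrho_k=-\nu_k\varrho_{k-1}-\eta\nu_k\chi_{k-1}\big(\lambda_i(t_k)\xi_i^k-\lambda_i(t_{k-1})\xi_i^{k-1}\big)+O(t_k^{R-2}).$$

Analyticity gives $\lambda_i(t_{k-1})/\lambda_i(t_k)=1+o(1)$. Using (12), and (16) and (17) at step $k-1$, we conclude that

$$|\varrho_k|\le\eta|\lambda_i(t_k)|\Big(\beta\epsilon+\frac{(1-\beta)^2}{8}+o(1)\Big)\le\epsilon\eta|\lambda_i(t_k)|.$$

This is (16). The same computation for $t$, with $\psi(t_{k-1})/\psi(t_k)=1+o(1)$, bounds the left side of (15) by $\eta\psi(t_k)(\beta\epsilon+o(1))$. The claim follows.

(iii) *Choice of the starting point.* Let $I=\{i:\lambda_i<0\}$. While the iterates are in $\mathcal T$, (15) gives $0<t_{k+1}<t_k$. For $i\notin I$, (16) gives

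$$|\xi_i^{k+1}|\le1-\eta(\chi_k-\epsilon)\lambda_i(t_k)<1.$$

Thus the sequence can leave $\mathcal T$ only through a coordinate in $I$. If $I$ is empty, any starting point in $\mathcal T$ will do.

Otherwise, let $Q=[-\frac34,\frac34]^I$. Start from $t_0=t_*$, $\xi_I^0\in Q$ and $\xi_i^0=0$ for $i\notin I$. Interpolate the points $\xi_I^k$ linearly in time. Suppose that every such path meets $\partial Q$. Let $T$ be the first time it does so, and put $k=\lfloor T\rfloor$. Then $u^0,\ldots,u^k\in\mathcal T$.

By (17), a coordinate of modulus $\frac34$ at time $T$ satisfies $|\xi_i^k|\ge\frac58$. By (16) and $\chi_k\ge2\epsilon$, its modulus strictly increases on $[k,k+1]$. Hence the path is in the interior of $Q$ before $T$ and outside $Q$ immediately after $T$. Finitely many iterates depend continuously on the starting point, so $T$ and the exit point are continuous functions of $\xi_I^0$. The exit point then defines a retraction of $Q$ onto $\partial Q$, which is impossible. Therefore some sequence stays in $\mathcal T$ forever.

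(iv) *The rate.* For this sequence, (15) gives $t_k-t_{k+1}\asymp t_k^{R-1}$. Hence $t_{k+1}^{2-R}-t_k^{2-R}\asymp1$ and $t_k\asymp k^{-1/(R-2)}$. In $\mathcal T$, we have $\|u-\bar u\|\asymp t$ and

$$h(u)-h(\bar u)=\int_0^t\psi+O(t^{2R-1})\asymp t^R.$$

This proves both estimates. □

## 4. Examples

In this section, we realize the quartic case of (5) within model (1).

**Example 1 (Continued).** Let the true signal $x^*$ be the $(s+1)$th coordinate vector of $\mathbb R^n$, and take the noiseless data $y_i=\langle a_i,x^*\rangle^2$. Write $(u,0)\in\mathbb R^n$ for the vector whose first $s$ entries are $u$ and whose other entries vanish. The next lemma shows that $f(u,0)$ can be prescribed freely near one particular quartic. It relies on Hilbert's representation of $\|u\|^4$ by fourth powers of linear forms (see Reznick, 1992).

**Lemma 6.** *Let $h$ be an even quartic polynomial on $\mathbb R^s$ whose coefficients are sufficiently close to those of $(\|u\|^2-1)^2$. Then there are $a_1,\ldots,a_m\in\mathbb R^n$ with $m\le2\binom{s+3}4+4s-1$ such that $f(u,0)-h(u)$ is constant and $\mathbf A(\cdot)$ is uniformly $r$-regular for every $r\le\min\{2s,n\}$.*

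**Proof.** The forms $\langle v,u\rangle^4$ span the space of quartic forms, which has dimension $\binom{s+3}4$. Their average over unit vectors $v$ is a positive multiple of $\|u\|^4$. So every nonzero linear functional that is nonnegative on these forms is positive on $\|u\|^4$. Thus $\|u\|^4$ lies in the interior of the cone they generate.

Subtract from $\|u\|^4$ a small positive combination of a basis of fourth powers, and apply Carathéodory's theorem to the remainder. This writes $\|u\|^4$ as a positive combination of at most $2\binom{s+3}4$ forms $\langle v_i,u\rangle^4$ that span all quartic forms. The Laplacian maps quartic forms onto quadratic forms. Hence the $\langle v_i,u\rangle^2$ span all quadratic forms, and $\|u\|^2$ is a positive combination of them.

It follows that the polynomials

$$\sum_i\big(p_i\langle v_i,u\rangle^4-2q_i\langle v_i,u\rangle^2\big)+\text{constant},\qquad p_i,q_i>0,$$

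form an open neighborhood $\mathcal P$ of $(\|u\|^2-1)^2$ among even quartics. Each of them equals $f(u,0)$, up to a constant, for the vectors

$$a_i=\big(p_i^{1/4}v_i,\ q_i^{1/2}p_i^{-1/4},\ 0,\ldots,0\big).$$

Next, let $\ell_1,\ldots,\ell_{4s-1}\in\mathbb R^n$ be the rows of a matrix all of whose minors are nonzero, such as a Cauchy matrix. Put

$$h_1(u)=\sum_j\big(\langle\ell_j,(u,0)\rangle^2-\langle\ell_j,x^*\rangle^2\big)^2.$$

If $h\in\mathcal P$, then $h-\kappa^4h_1\in\mathcal P$ for small $\kappa>0$. Realize this polynomial as above and append the vectors $\kappa\ell_j$. Then $f(u,0)-h(u)$ is constant.

Finally, a nonzero vector supported on $r\le2s$ indices is orthogonal to at most $r-1$ of the $\ell_j$. For two such vectors $x$ and $v$, some $j$ therefore has $\langle\ell_j,x\rangle\langle\ell_j,v\rangle\ne0$. Thus $\mathbf A(x)v\ne0$. □

For $s\ge5$, define

$$R_s=\begin{cases}2\cdot3^{s-3},&\text{if }s\text{ is even};\\ 2\cdot3^{s-3}+4,&\text{if }s\text{ is odd}.\end{cases}$$

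This is the number $R$ in (6) for $d=4$ and $N=s-1$. It satisfies

$$R_s-2\ge(3^s-1)/14.\tag{18}$$

Indeed, for even $s$ this reduces to $3^{s-3}\ge27$, and for odd $s$ it is immediate.

**Theorem 4.** *Let $5\le s<n$, and suppose that the parameters of ISPG satisfy $\gamma\alpha^j\delta\ne2$ for all integers $j\ge0$. There exist a noiseless instance of Example 1 and a point $\bar x$ with $\|\bar x\|_0=s$ such that*

(i) *$m\le2\binom{s+3}4+4s-1$, and $\mathbf A(\cdot)$ is uniformly $r$-regular for every $r\le\min\{2s,n\}$;*

(ii) *for every sequence $\{\beta_k\}\subset[0,\beta]$ fixed in advance, there is $x^0\in S$ for which the ISPG iterates satisfy*

$$\|x^k-\bar x\|\asymp k^{-1/(R_s-2)},\qquad f(x^k)-f(\bar x)\asymp k^{-1-2/(R_s-2)}.$$

*In particular, $x^k\to\bar x$ and $\|x^k-\bar x\|\ge c\,k^{-14/(3^s-1)}$ for $k\ge1$.*

**Proof.** Let $g$ be the polynomial (5) with $d=4$ and $p=s-2\ge3$, and write $R=R_s$. By (7), all $\mu_i\ge2$. Let $(\zeta_*,\zeta_0,\zeta_1,\ldots,\zeta_p)$ be orthonormal linear coordinates on $\mathbb R^s$ in which $\bar u=s^{-1/2}\mathbf 1$ becomes $(1,0,\ldots,0)$. Define

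$$h(u)=(\|u\|^2-1)^2+\epsilon\,\zeta_*^4\,g\Big(\frac{\zeta_0}{\zeta_*},\ldots,\frac{\zeta_p}{\zeta_*}\Big).$$

The last term is a quartic form. Fix $\epsilon>0$ so small that Lemma 6 applies to $h$.

The functions

$$t=(\epsilon\zeta_*^4)^{1/R}\frac{\zeta_0}{\zeta_*},\qquad z_i=(\epsilon\zeta_*^4)^{\mu_i/R}\frac{\zeta_i}{\zeta_*}\quad(1\le i\le p),\qquad z_{p+1}=\|u\|^2-1$$

are analytic coordinates centered at $\bar u$. By Lemma 2(i),

$$h=g(t,z_1,\ldots,z_p)+z_{p+1}^2.$$

Give $z_{p+1}$ the integer weight $R/2$. By Lemma 2(ii) and (iii), the hypotheses of Lemma 4 hold with $z^*=(\mathbf 1,0)$. So $h$ has a slow arc of order $R$ at $\bar u$.

Take the vectors $a_i$ of Lemma 6, multiply them by $\rho^{1/4}$ for a small $\rho>0$, and use the corresponding noiseless data. This multiplies $f$ by $\rho$ and preserves (i). Thus $f(u,0)=\rho h(u)+\text{constant}$. Put $\bar x=(\bar u,0)$ and $r_0=1/(8\sqrt s)$, and let

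$$B=\{(u,0):\|u-\bar u\|\le r_0\}.$$

For small $\rho$, we have $\|\nabla f\|\le r_0$ on $B$.

Suppose that $x^k,x^{k-1}\in B$. For every $\tau\le\gamma$, the vector $x^k-\tau(\nabla f(x^k)+e^k)$ is at distance less than $4r_0=1/(2\sqrt s)$ from $\bar x$. So $P_S$ keeps exactly its first $s$ entries. If $x^k+\Delta$ is the resulting trial point, Taylor's formula gives

$$f(x^k)-f(x^k+\Delta)-\langle\Delta,e^k\rangle=\big(\tau^{-1}+O(\rho)\big)\|\Delta\|^2,$$

uniformly in $x^k$, $x^{k-1}$, $\beta_k$ and $\tau$.

Let $\tau_*$ be the largest number $\gamma\alpha^j$ below $2/\delta$. By assumption, the finitely many larger trial steps are strictly above $2/\delta$. Hence, for small $\rho$ and $\Delta\ne0$, the test (8) rejects those steps and accepts $\tau_*$. If $\Delta=0$, all trial steps give the same point.

Consequently, as long as the iterates stay in $B$, ISPG coincides with (11) for $\eta=\rho\tau_*$ and $\nu_k=\tau_*\beta_k\le\beta$. Decrease $\rho$ so that $\eta\le\eta_0$. Lemma 5 then provides a sequence that stays in $B$ and satisfies (ii). The last statement follows from (18). □

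For instance, when $s=7$, the polynomial (5) is

$$g=83t^2z_5^2-162z_1^2z_5+108z_1^3z_2-36z_2^3z_3+12z_3^3z_4-4z_4^3z_5.$$

At $z=(t^{42},t^{40},t^{46},t^{28},t^{82})$, one can check directly that $g=t^{166}$, $\partial_tg=166t^{165}$ and $\nabla_zg=0$. The quartic chain of Kollár in six variables gives $R=128$.

Table 1 compares the bounds. Its first row is what the proof of Theorem 3 gives with the estimate of D'Acunto and Kurdyka (2005).

Table 1. The number $\kappa$ in the rate $\|x^k-\bar x\|=O(k^{-1/\kappa})$.

| $s$ | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|
| From the earlier estimate | 26,242 | 236,194 | 2,125,762 | 19,131,874 | 1,549,681,954 |
| Guaranteed by Theorem 3 | 242 | 728 | 2,186 | 6,560 | 59,048 |
| Attained in Theorem 4 | 20 | 52 | 164 | 484 | 4,372 |

**Remark 3.** The limit in Theorem 4 is not a local minimizer, since $g$ restricts to a nonzero multiple of $z_1^3z_2$ on the $(z_1,z_2)$-plane. The theorem therefore limits guarantees that hold for every starting point, as the convergence theorem of Fan *et al.* (2019) is meant to. It does not cover random starting points or adaptively chosen $\beta_k$. We do not know whether the order $3^s$ can occur at a local minimizer, nor the best constant in place of 14.
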